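\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}

\title{Approximating Weighted Nash Social Welfare with Explicit XOS Valuations via a Reduction to One Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic polynomial-time $O(1)$-approximation for weighted Nash social welfare with XOS valuations that are given as explicit lists of additive functions. The previous ratio for $n$ agents was $O(\sqrt n)$, and the configuration LP has integrality gap $\Theta(\sqrt n)$ on these instances \cite{CFH26}.

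The result comes from a general reduction. Suppose that each agent on its own can find a $K$-approximately best bundle within a budget, certified by an additive lower bound on its subadditive valuation, when the cost of a bundle is the loss it causes in a matching market. Then weighted Nash social welfare can be approximated within $O(K)$. For XOS classes with an XOS oracle and mild closure properties, a converse holds. The reduction also gives constant ratios for monotone submodular valuations subject to a constant number of matroid and knapsack constraints per agent.

For unconstrained monotone submodular valuations with value oracles, we give a separate ascending auction with ratio $2+\epsilon$. The best published ratio is $3.56+\epsilon$ \cite{BFH25}.
\end{abstract}

\section{Introduction}

An instance of the weighted Nash social welfare problem consists of a set $\calA$ of $n$ agents and a set $\calG$ of $m$ indivisible items. Agent $i$ has a weight $w_i>0$, with $\sum_i w_i=1$, and a monotone valuation $v_i:2^{\calG}\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. We look for disjoint bundles $(A_i)_{i\in\calA}$ that maximize
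\[
\prod_{i\in\calA}v_i(A_i)^{w_i}.
\]
A valuation is \emph{XOS} if it is a maximum of non-negative additive functions, called its \emph{clauses}. An \emph{XOS oracle} returns a clause attaining the maximum on a given set. Monotone submodular valuations are XOS, and XOS valuations are \emph{subadditive}: $v(S\cup T)\le v(S)+v(T)$.

For additive valuations and equal weights, the first constant ratio is due to Cole and Gkatzelis \cite{CG15}. Barman, Krishnamurthy and Vaish \cite{BKV18} obtained $e^{1/e}+\epsilon$, and Viswanathan \cite{Vis26} recently went below $e^{1/e}$. With general weights, the known ratios depended on $w$ (see \cite{BLPS24}) until Feng and Li \cite{FL25} obtained $e^{1/e}+\epsilon$ by rounding a configuration LP.

The submodular case developed in the same order. For equal weights, Li and Vondr\'ak \cite{LV21} gave a constant ratio, which Garg, Husi\'c, Li, V\'egh and Vondr\'ak \cite{GHL23} lowered to $4+\epsilon$. For general weights, the configuration LP led to the ratios $233+\epsilon$ \cite{FHLZ25} and $3.56+\epsilon$ \cite{BFH25}. Any constant ratio below $e/(e-1)$ is NP-hard to achieve \cite{GKK23}.

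Beyond submodular valuations, the weights change the picture. For equal weights, Dobzinski, Li, Rubinstein and Vondr\'ak \cite{DLRV24} gave an $O(1)$-approximation for subadditive valuations with demand queries. For general weights, Chen, Feng, Hu, Li and Zhang \cite{CFH26} gave a ratio that is $O(\sqrt n)$ in the worst case, and proved two barriers. First, the configuration LP has integrality gap $\Omega(\sqrt n)$, even when one agent has an XOS valuation with $O(\sqrt n)$ clauses and every other agent wants a single item. Second, polynomially many value, demand and XOS queries cannot give a ratio of $o(\sqrt{n/\log n})$ for XOS valuations.

These barriers concern one relaxation and one way of accessing the valuations. They leave open whether a constant ratio is possible when the clauses are part of the input. More generally, they do not tell us which classes of valuations admit a constant ratio for all weights.

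\subsection{Our Results and Techniques}

We assume that all values, including the entries of clauses, are integers in $[0,2^B]$ for some $B\ge1$. Polynomial time means polynomial in $n$, $m$, $B$ and the length of the input. All algorithms in this paper are deterministic.

\begin{theorem}\label{thm:xos}
There is a polynomial-time $O(1)$-approximation algorithm for weighted Nash social welfare with XOS valuations given as explicit lists of clauses. The ratio does not depend on the weights or on the number of clauses.
\end{theorem}

We prove this by reducing the problem to one with a single agent, who buys items from a matching market.

\begin{definition}
A \emph{market} $M$ is a finite set of buyers. Buyer $b$ has a value $u_b(j)\in\mathbb{Q}\cup\{-\infty\}$ for each $j\in\calG\cup\{\bot\}$, where $\bot$ stands for receiving nothing. An \emph{assignment} $\mu$ maps the buyers to $\calG\cup\{\bot\}$ and uses each item at most once. Its value is $\val(\mu)=\sum_b u_b(\mu(b))$. Let $W_M(X)$ be the largest value of an assignment that uses no item of $X$. We require $W_M(\emptyset)>-\infty$. The \emph{cost} of $X\subseteq\calG$ is
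\[
C_M(X)=W_M(\emptyset)-W_M(X)\in[0,\infty].
\]
\end{definition}

\begin{definition}
Let $K\ge1$. A \emph{$K$-bidder} for a valuation $v$ is a polynomial-time algorithm that takes a market $M$, a set $F\subseteq\calG$ and a budget $\beta>0$. It returns a set $S\subseteq F$ with $C_M(S)\le\beta$ and a vector $q\in\mathbb{Z}_{\ge0}^{\calG}$ supported on $S$, such that
\begin{itemize}[nosep]
\item $q(X):=\sum_{j\in X}q_j\le v(X)$ for every $X\subseteq\calG$, which we write as $q\le v$, and
\item $K\cdot q(S)\ge v(Y)$ for every $Y\subseteq F$ with $C_M(Y)\le\beta$.
\end{itemize}
\end{definition}

When an XOS oracle is available, it supplies $q$. A $K$-bidder is then just a $K$-approximation algorithm for maximizing $v$ within the budget.

\begin{theorem}\label{thm:main}
Suppose that every valuation $v_i$ is subadditive, and that we are given its values on single items and a $K$-bidder for it. Then weighted Nash social welfare can be approximated within $610K$ in polynomial time.
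\end{theorem}

We have not optimized the constant. Since $C_M$ is not linear, a call to a bidder is not a demand query, so the theorem is consistent with the lower bound of \cite{CFH26}. For subadditive valuations that are far from XOS, the requirement to produce $q$ can force $K$ to be large.

Bidders exist for a broad family of valuations. A downward-closed family of sets is \emph{$k$-extendible} \cite{Mes06} if, whenever $S\subseteq O$ and both $O$ and $S+j$ are in the family, some $Y\subseteq O\setminus S$ with $|Y|\le k$ has $(O\setminus Y)+j$ in the family. An intersection of $k$ matroids is an example, and $2^{\calG}$ is $0$-extendible. A \emph{$(k,\ell)$-clause} is a valuation of the form
\[
S\mapsto\max\{f(I): I\subseteq S,\ I\in\mathcal{I},\ s_1(I)\le1,\dots,s_\ell(I)\le1\}.
\]
Here $f$ is a monotone submodular valuation, $\mathcal{I}$ is $k$-extendible, both are given by oracles, and $s_1,\dots,s_\ell$ are given non-negative vectors.

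\begin{theorem}\label{thm:bidder}
The maximum of a given list of $(k,\ell)$-clauses has a $\max\{2k+4,8\ell+8\}$-bidder. Hence weighted Nash social welfare with such valuations has a polynomial-time $O(k+\ell+1)$-approximation.
\end{theorem}

Theorem~\ref{thm:xos} is the case where $k=\ell=0$ and every $f$ is additive. Bidders are also necessary, in the following sense.

\begin{theorem}\label{thm:converse}
Let $\calV$ be a class of XOS valuations with XOS oracles, closed under adding worthless items and under the restrictions $v\mapsto v(\cdot\cap F)$. Fix $\alpha\ge1$. Suppose that weighted Nash social welfare has a polynomial-time $\alpha$-approximation on instances where one valuation is in $\calV$ and all others are additive. Then the valuations in $\calV$ have $O(\alpha)$-bidders. Hence there is a polynomial-time $O(\alpha)$-approximation for any number of agents with valuations in $\calV$.
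\end{theorem}

So for these classes, the difficulty of the problem is already present, up to a constant factor, with one non-additive agent. Our last result gives a much smaller constant for submodular valuations.

\begin{theorem}\label{thm:submodular}
For every $\epsilon>0$, weighted Nash social welfare with monotone submodular valuations given by value oracles can be approximated within $2+\epsilon$, in time polynomial in the input size and $1/\epsilon$.
\end{theorem}

We now outline the proof of Theorem~\ref{thm:main}. We construct additive valuations $a_i\le v_i$, together with a solution of \emph{their} configuration LP that is almost as good as the optimum allocation for the $v_i$. The rounding algorithm of Feng and Li then applies.

\begin{theorem}[{\cite[Sections 2.2 and 2.3]{FL25}}]\label{thm:FL}
Let $(a_i)_{i\in\calA}$ be additive valuations. Let $(y_{i,S})$ be non-negative rationals, given by a list of the non-zero entries, with $\sum_S y_{i,S}=1$ for every agent $i$ and $\sum_{i,S\ni j}y_{i,S}\le1$ for every item $j$. In polynomial time one can find an allocation with
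\[
\sum_i w_i\ln a_i(A_i)\ \ge\ \sum_{i,S}w_i\,y_{i,S}\ln a_i(S)-\frac1e .
\]
\end{theorem}

The choice of the $a_i$ is circular. The right clause for a heavy agent depends on which single items the lighter agents can spare. That depends on which bundles they could take instead, which in turn depends on still lighter agents.

We break the circle by working in rounds. In each round, every agent joins a market in which it takes either one item or a \emph{reserve value} from the previous round. The reserve is granted for free, without occupying any items. The agents then buy new bundles from this market, with budgets proportional to their weights, and these bundles set the next reserves.

Poor reserves can make the optimum bundles expensive. However, if they cost $x$ in total once their best items are removed, then the new reserves lose only $\ln(1+4x)$ in the logarithmic objective, while the value of the market's assignment gains $x$. Errors therefore do not accumulate. We average the rounds with geometrically increasing weights, so that the bundles of each round pay for the reserves of the next. These weights have constant entropy, so mixing the clauses from all rounds into one $a_i$ loses only a constant factor.

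Several ingredients have precedents. Separating the best item of a bundle from the rest is used in \cite{FHLZ25,CFH26}. Davies, Rothvoss and Zhang \cite{DRZ20} treat the matching of large items as a matroid constraint in max-min allocation. Protecting a bundle by prices taken from its clause comes from Dobzinski, Nisan and Schapira \cite{DNS10}, and geometric shares across rounds appear in \cite{DLRV24}.

The auction for Theorem~\ref{thm:submodular} follows the ascending processes of Kelso and Crawford \cite{KC82} and of Fu, Kleinberg and Lavi \cite{FKL12}. Its stopping rule is in the spirit of the ``up to one item'' condition of \cite{BKV18}. Its offers are linear for small items and logarithmic for large ones, a distinction also made by the relaxations in \cite{CG15,FHL26}.

\section{$O(K)$-Approximation Using Bidders}\label{sec:main}

We begin with two preprocessing steps, which are also used in Section~\ref{sec:submodular}. By subadditivity, the optimum is positive if and only if the agents can be matched to distinct items of positive value. We test this, and from now on assume that it holds.

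Next, for a small $\epsilon>0$, we replace each $w_i$ by $(1-\epsilon/B)w_i+\epsilon/(Bn)$. In an allocation of positive welfare, every $\ln v_i(A_i)$ lies in $[0,B]$, so the logarithm of its welfare changes by at most $\epsilon$. At the price of a factor $e^{2\epsilon}$, we may thus assume
\begin{equation}\label{eq:wmin}
w_i\ge \epsilon/(Bn)\qquad\text{for every } i\in\calA.
\end{equation}
In this section and the next, $\epsilon=1/1000$.

For the analysis, fix an optimum allocation $(O_i)_{i\in\calA}$ and let $\opt=\sum_i w_i\ln v_i(O_i)$. The \emph{head} of $O_i$ is an item of $O_i$ with the largest value to $i$, and $h_i>0$ is that value. Let $R_i$ be $O_i$ without its head, and let $R=\bigcup_i R_i$. For $r\in\mathbb{R}_{\ge0}^{\calA}$, define
\[
\Phi(r)=\sum_{i\in\calA}w_i\ln\max\{r_i,6h_i\}.
\]

\subsection{Markets and the Auction}

The cost function of a market is monotone, and can be evaluated by maximum-weight matching. We need three further properties. They are classical \cite{Sha62,Mur03}, and we include the short proof. Adding or removing $\bot$ leaves a set unchanged.

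\begin{lemma}\label{lem:market}
Let $C$ be the cost function of a market.
\begin{enumerate}[label=(\alph*),nosep]
\item For $Y,O\subseteq\calG$ and $j\in Y\setminus O$, there is $a\in(O\setminus Y)\cup\{\bot\}$ with
\[
C(Y-j+a)+C(O+j-a)\le C(Y)+C(O).
\]
\item $C$ is supermodular. In particular, $C(X)+C(Y)\le C(X\cup Y)$ for disjoint $X$ and $Y$.
\item Adding a buyer $b$ with $u_b(\bot)=0$ does not decrease the cost of any set.
\end{enumerate}
\end{lemma}

\begin{proof}
Two assignments form alternating paths and cycles in the graph on buyers and items. \emph{Swapping} a path means that every buyer on it exchanges its choices in the two assignments. This preserves the sum of their values.

(a) Assume that the right side is finite. Let $\mu$ and $\mu'$ be optimum assignments avoiding $Y$ and $O$ respectively. If $\mu'$ does not use $j$, take $a=\bot$. Otherwise $j$ is an end of a path, and we swap this path. Then $j$ passes from $\mu'$ to $\mu$. If the other end is an item $a'$, it passes from $\mu$ to $\mu'$, and so $a'\notin Y$. The sets of used items change in no other way. Take $a=a'$ if $a'$ exists and lies in $O$, and $a=\bot$ otherwise.

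(b) For $S\subseteq S'$ and $j\notin S'$, apply (a) with $Y=S'+j$ and $O=S$. Necessarily $a=\bot$, so $C(S')+C(S+j)\le C(S'+j)+C(S)$. The second statement follows from monotonicity and $C(\emptyset)=0$.

(c) Let $W$ and $W'$ refer to the old and the new market, and assume $W'(X)>-\infty$. Let $\mu$ attain $W(\emptyset)$ and let $\mu'$ attain $W'(X)$. Swap the path that starts at $b$, moving $b$ from $\mu'$ to $\mu$. Every item on this path was used by $\mu'$, so $\mu'$ still avoids $X$. Hence $W(\emptyset)+W'(X)\le W'(\emptyset)+W(X)$.
\end{proof}

The bidders are used only inside the following procedure, which we call the \emph{auction}. We prove the lemma in Section~\ref{sec:auction}.

\begin{lemma}\label{lem:auction}
Given a market $M$, we can compute in polynomial time an assignment $\mu$ of $M$ and, for every agent $i$, a number $r_i\ge0$, a set $X_i$ and an additive function $q_i\le v_i$, with the following properties.
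\begin{enumerate}[label=(P\arabic*)]
\item The sets $X_i$ are pairwise disjoint, and $\mu$ uses none of their items.
\item Each $X_i$ comes with a partition into two parts, each of $q_i$-value at least $r_i/6$.
\item If $W_M(R)>-\infty$, then there is a real number $x\ge0$ such that
\[
\val(\mu)\ge W_M(R)+x-\frac32
\qquad\text{and}\qquad
\Phi(r)\ge\opt-\ln\frac{7K}{6}-\ln(1+4x).
\]
\end{enumerate}
\end{lemma}

\subsection{The Algorithm}

For a vector $r$ of reserves, the market $M(r)$ has one buyer for each agent $i$, with
\[
u_i(j)=w_i\ln\big(6v_i(\{j\})\big)\quad\text{for } j\in\calG,
\qquad
u_i(\bot)=w_i\ln r_i ,
\]
where $\ln0=-\infty$.\footnote{We write the logarithms as exact numbers. The algorithm uses rational approximations with error at most $\epsilon$. This changes the value of every assignment by at most $\epsilon$, and costs $2\epsilon$ in \eqref{eq:round}. We include this loss in the final ratio.}
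Giving each buyer $i$ the better of $\bot$ and the head of $O_i$ is an assignment that avoids $R$. Therefore
\begin{equation}\label{eq:heads}
W_{M(r)}(R)\ge\Phi(r)>-\infty.
\end{equation}

Let $T\ge2$ be the smallest integer with $2^{1-T}\ln m\le\epsilon$. Put $\lambda_1=2^{1-T}$, and $\lambda_t=2^{t-T-1}$ for $2\le t\le T$. Then
\begin{equation}\label{eq:lambda}
\sum_{t=1}^T\lambda_t=1,\qquad
\lambda_t\le2\lambda_{t-1}\ \ (t\ge2),\qquad
\sum_{t=1}^T\lambda_t\ln\frac1{\lambda_t}=(2-2^{2-T})\ln2\le\ln4 .
\end{equation}

The algorithm has three steps.
\begin{enumerate}
\item Let $r^0=0$. For $t=1,\dots,T$, run the auction on $M(r^{t-1})$. Call its output $\mu^t$ and $(r_i^t,X_i^t,q_i^t)_{i\in\calA}$.
\item Start with $y=0$, and do the following for every round $t$ and agent $i$.
\begin{itemize}
\item If $\mu^t(i)$ is an item $j$, add $\lambda_t$ to $y_{i,\{j\}}$. Let $a_i^t$ be the additive function with value $v_i(\{j\})$ on $j$ and $0$ on all other items.
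\item If $\mu^t(i)=\bot$, add $\lambda_t/2$ to $y_{i,S}$ for each of the two parts $S$ of $X_i^{t-1}$. Let $a_i^t=q_i^{t-1}$.
\end{itemize}
\item Let $a_i=\sum_t\lambda_t a_i^t$. Return the allocation that Theorem~\ref{thm:FL} gives for $(a_i)_{i\in\calA}$ and $y$.
\end{enumerate}
Step 2 is well defined. Indeed, $\val(\mu^t)$ is finite by (P3) and \eqref{eq:heads}, so $\mu^t(i)=\bot$ implies $r_i^{t-1}>0$, and in particular $t\ge2$.

\subsection{The Analysis}

Every $a_i^t$ is at most $v_i$, and so $a_i\le v_i$. It remains to check that $y$ is feasible and to bound its value.

\begin{lemma}\label{lem:feasible}
The vector $y$ satisfies the constraints of Theorem~\ref{thm:FL}, and
\[
\sum_{i,S}w_i\,y_{i,S}\ln a_i(S)\ \ge\ \sum_{t=1}^T\lambda_t\val(\mu^t)-\ln24 .
\]
\end{lemma}

\begin{proof}
Round $t$ adds a total of $\lambda_t$ to the entries of each agent, so $\sum_S y_{i,S}=1$.

Fix an item $j$ and a round $t$. By (P1), $j$ is used by at most one buyer in $\mu^t$ or lies in at most one set $X_i^t$, and not both. In the first case it receives a load of $\lambda_t$. In the second it receives a load of at most $\lambda_{t+1}/2\le\lambda_t$, and none if $t=T$. This accounts for all the load on $j$, which is thus at most $1$.

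Let $S$ be a set whose entry $y_{i,S}$ is increased in round $t$. If $\mu^t(i)=j\in\calG$, then $a_i^t(S)=v_i(\{j\})$. If $\mu^t(i)=\bot$, then $a_i^t(S)\ge r_i^{t-1}/6$ by (P2). Since $a_i\ge\lambda_t a_i^t$, in both cases
\[
w_i\ln a_i(S)\ge u_i(\mu^t(i))+w_i\ln(\lambda_t/6),
\]
where $u_i$ refers to $M(r^{t-1})$. Multiply by the amount added to $y_{i,S}$, sum over all additions, and use the last bound in \eqref{eq:lambda}.
\end{proof}

\begin{lemma}\label{lem:average}
We have $\displaystyle\sum_{t=1}^T\lambda_t\val(\mu^t)\ge\opt-\ln\frac{7K}{6}-\ln8-\frac58-\epsilon$.
\end{lemma}

\begin{proof}
Let $x_t$ be the number given by (P3) in round $t$, and let $L=\opt-\ln(7K/6)$. By (P3) and \eqref{eq:heads},
\begin{equation}\label{eq:round}
\val(\mu^t)\ge\Phi(r^{t-1})+x_t-\frac32 .
\end{equation}
For $t\ge2$, (P3) gives $\Phi(r^{t-1})\ge L-\ln(1+4x_{t-1})$. For $t=1$, subadditivity gives $v_i(O_i)\le mh_i$, and so $\Phi(r^0)\ge L-\ln m$.

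We average \eqref{eq:round}, pairing the gain $x_{t-1}$ in round $t-1$ with the loss that it causes in round $t$. As $\lambda_{t-1}\ge\lambda_t/2$ and all $x_t$ are non-negative,
\[
\sum_{t=1}^T\lambda_t\val(\mu^t)\ge L-\frac32-\lambda_1\ln m-\sum_{t=2}^T\lambda_t\Big(\ln(1+4x_{t-1})-\frac{x_{t-1}}2\Big).
\]
The function $\ln(1+4x)-x/2$ is largest at $x=7/4$, where it equals $\ln8-7/8>0$. Finally, $\lambda_1\ln m\le\epsilon$ by the choice of $T$.
\end{proof}

By Lemmas~\ref{lem:feasible} and~\ref{lem:average} and Theorem~\ref{thm:FL}, the returned allocation satisfies
\[
\sum_i w_i\ln v_i(A_i)\ge\opt-\ln(224K)-\frac58-\frac1e-\epsilon .
\]
We lose another $2\epsilon$ from the change of weights and $2\epsilon$ from rounding the logarithms. The ratio is at most $224\,e^{5/8+1/e+5\epsilon}K<610K$, which proves Theorem~\ref{thm:main}.

\section{Buying Bundles from a Market: Proof of Lemma~\ref{lem:auction}}\label{sec:auction}

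The auction maintains a market $M'$ and an optimum assignment of $M'$. Initially $M'=M$. Later $M'$ also contains \emph{keepers}. A keeper for item $j$ is a buyer with a non-negative value for $j$, which we call its \emph{stake}, value $0$ for $\bot$, and value $-\infty$ for every other item.

Agent $i$ makes a \emph{bid} as follows. For each positive $\theta\in\{v_i(\{j\}):j\in\calG\}$, it calls its bidder with the market $M'$, the set $F=\{j:v_i(\{j\})\le\theta\}$ and the budget $w_i/4$. An answer $(S,q)$ is \emph{fine} if $q(S)\ge6\theta$. If no answer is fine, the bid is \emph{empty} and nothing changes. Otherwise the bid is a fine answer $(S,q)$ with the largest $q(S)$, and we update $M'$ in two steps.
\begin{enumerate}[nosep]
\item For every $j\in S$, add a keeper for $j$ with stake $w_iq_j/q(S)$. These stakes sum to $w_i$.
\item Compute an optimum assignment, and permanently delete every keeper, old or new, that is assigned $\bot$.
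\end{enumerate}

An agent is \emph{content} if its latest bid is empty, or if the surviving keepers of its latest bid have total stake at least $w_i/2$. An agent that has not yet bid is not content. As long as some agent is not content, one such agent bids. The surviving keepers of its earlier bids stay in the market.

\paragraph{Costs never decrease.}
Adding keepers does not decrease $C_{M'}$, by Lemma~\ref{lem:market}(c). Deleting keepers that are assigned $\bot$ leaves $W_{M'}(\emptyset)$ unchanged and does not increase any $W_{M'}(X)$. So it does not decrease $C_{M'}$ either.

\paragraph{The total stake is bounded.}
Consider the state after any bid. Let $I$ be the total stake of all keepers created so far, and $D$ the total stake of those deleted.

A non-empty bid $(S,q)$ of agent $i$ raises $W_{M'}(\emptyset)$ by at least $3w_i/4$. This is because vacating $S$ costs at most $w_i/4$, and the new keepers then collect $w_i$. On the other hand, the original buyers contribute at most $W_M(\emptyset)$ to any assignment. Hence
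\[
W_M(\emptyset)+\frac34I\le W_{M'}(\emptyset)\le W_M(\emptyset)+I-D,
\]
and so $D\le I/4$.

The latest bids of the agents created a total stake of at most $\sum_i w_i=1$. Every other bid has lost at least half of its stake. Thus $D\ge(I-1)/2$. Together, the two bounds on $D$ give
\begin{equation}\label{eq:stake}
I\le2\qquad\text{and}\qquad I-D\le\frac{I+1}2\le\frac32 .
\end{equation}
By \eqref{eq:wmin}, there are at most $2Bn/\epsilon$ non-empty bids. Each agent makes at most one empty bid, so the auction ends in polynomial time.

\paragraph{The output.}
From now on $M'$ is the final market. Let $\mu$ be the restriction of its maintained optimum assignment to the buyers of $M$. If the latest bid of $i$ is empty, let $r_i=0$, $X_i=\emptyset$ and $q_i=0$. If it is $(S,q)$, let $r_i=q(S)$ and $q_i=q$, and let $X_i$ be the set of items held by the surviving keepers of this bid.

Property (P1) holds because $\mu$ and the sets $X_i$ come from a single assignment. For (P2), assume $r_i>0$. Since $i$ is content, $q_i(X_i)\ge r_i/2$. Since the bid is fine, every item has $q_i$-value at most $r_i/6$. We add items of $X_i$ to the first part until its value reaches $r_i/6$. Its value is then at most $r_i/3$, which leaves at least $r_i/6$ for the second part.

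\paragraph{Proof of (P3).}
Let $x=C_{M'}(R)$. All keepers can be assigned $\bot$, so $W_{M'}(R)\ge W_M(R)$, and $x$ is finite. By \eqref{eq:stake},
\[
\val(\mu)=W_{M'}(\emptyset)-(I-D)\ge W_{M'}(R)+x-\frac32\ge W_M(R)+x-\frac32 .
\]

For the second inequality, fix an agent $i$ and let $\rho_i=\max\{r_i,6h_i\}$. In its latest bid, the agent tried $\theta=h_i$, for which $R_i\subseteq F$. The answer $(S,q)$ to this call had $q(S)\le r_i$ if it was fine, and $q(S)<6h_i$ otherwise. So $q(S)\le\rho_i$. By the guarantee of the bidder, every $Y\subseteq R_i$ with $v_i(Y)>K\rho_i$ had cost more than $w_i/4$ at that time. As costs never decrease, the same is true in the final market.

Repeatedly remove from $R_i$ an inclusion-minimal subset of value more than $K\rho_i$, until none is left. Let $c_i$ be the number of subsets removed. By minimality and subadditivity, each has value at most $K\rho_i+h_i\le\frac76K\rho_i$. The same bound holds for the remainder of $R_i$ together with the head. Therefore
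\[
v_i(O_i)\le(1+c_i)\cdot\frac{7K}6\,\rho_i .
\]
The removed subsets of all agents are disjoint subsets of $R$. By Lemma~\ref{lem:market}(b), $\sum_i c_iw_i/4\le x$. The concavity of the logarithm now gives
\[
\opt-\Phi(r)\le\ln\frac{7K}6+\sum_i w_i\ln(1+c_i)\le\ln\frac{7K}6+\ln(1+4x).
\]
This completes the proof of Lemma~\ref{lem:auction}.

\section{The Single-Agent Problem: Proofs of Theorems~\ref{thm:bidder} and~\ref{thm:converse}}

In this section we fix a market with cost function $C$, a set $F$ and a budget. After scaling the market, the budget is $1$. A set is \emph{affordable} if its cost is at most $1$. For a set function $g$, we write $g(j\mid S)=g(S+j)-g(S)$.

\subsection{A Greedy Bidder}

A maximum of $(k,\ell)$-clauses is subadditive, and its values on single items are easy to compute. So the second statement of Theorem~\ref{thm:bidder} follows from the first and Theorem~\ref{thm:main}. For the first statement it is enough to handle one clause, since we can return the best answer over the list.

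Call $S\subseteq F$ \emph{feasible} if it is affordable, lies in $\mathcal{I}$, and satisfies the $\ell$ knapsack constraints. We discard from $F$ every item that is not feasible on its own. Let $O$ be a feasible set maximizing $f$. As $C$ is monotone, $f(O)$ is the largest value of the clause on an affordable subset of $F$. We may assume $f(O)>0$.

It suffices to find a feasible $S$ with $f(S)\ge f(O)/\max\{2k+4,8\ell+8\}$. We then let $q$ consist of the marginal values of the items of $S$ in any fixed order. This gives $q(S)=f(S)$, and $q(X)\le f(X\cap S)$ for all $X$ by submodularity.

Let $\hat C=C+s_1+\dots+s_\ell$. Parts (a) and (b) of Lemma~\ref{lem:market} hold for $\hat C$, and $\hat C(O)\le\ell+1$. Since $f(O)$ is within a factor $m$ of the best value of a single item in $F$, by trying $O(\log m)$ values we may assume that we know a number $\gamma$ with
\[
\frac{f(O)}{4(\ell+1)}\le\gamma\le\frac{f(O)}{2(\ell+1)} .
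\]
Put $g=f-\gamma\hat C$, so that $g(O)\ge f(O)/2$. Start with $S=\emptyset$. Among the items $j\in F\setminus S$ with $S+j\in\mathcal{I}$, repeatedly add one with the largest $g(j\mid S)$, as long as this quantity is positive. The analysis is an exchange argument in the style of \cite{FNW78,Mes06}.

\begin{lemma}\label{lem:greedy}
The final set $S$ satisfies $(k+2)f(S)\ge g(O)$.
\end{lemma}

\begin{proof}
We maintain a set $Q\in\mathcal{I}$ of finite cost with $S\subseteq Q\subseteq F$, starting from $Q=O$. Suppose that $j$ is about to be added to $S$. If $j\in Q$, we leave $Q$ unchanged. Otherwise there is $Y\subseteq Q\setminus S$ with $|Y|\le k$ and $(Q\setminus Y)+j\in\mathcal{I}$. Also, Lemma~\ref{lem:market}(a) for $S+j$ and $Q$ gives $a\in(Q\setminus S)\cup\{\bot\}$ with
\[
\hat C(Q+j-a)\le\hat C(Q)+\hat C(j\mid S)-\hat C(a\mid S).
\]
Let $Z=Y+a$, and replace $Q$ by $Q'=(Q\setminus Z)+j$. The supermodularity of $\hat C$, and the monotonicity and submodularity of $f$, give
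\[
\hat C(Q')\le\hat C(Q)+\hat C(j\mid S)-\sum_{z\in Z}\hat C(z\mid S),
\qquad
f(Q')\ge f(Q)-\sum_{z\in Z}f(z\mid S).
\]
Every $z\in Z$ was a candidate in this step, so $g(z\mid S)\le g(j\mid S)$. As $g(j\mid S)>0$, we get
\[
g(Q)-g(Q')\le\gamma\hat C(j\mid S)+(k+1)g(j\mid S)\le(k+1)f(j\mid S).
\]
Summing over all steps, the final sets satisfy $g(O)\le g(Q)+(k+1)f(S)$. At the end, $g(z\mid S)\le0$ for every $z\in Q\setminus S$. Since $g$ is submodular on the subsets of $Q$, we have $g(Q)\le g(S)\le f(S)$.
\end{proof}

If $\hat C(S)\le1$, then $S$ is feasible and $f(S)\ge f(O)/(2k+4)$. Otherwise let $S'+j$ be the first greedy prefix with $\hat C(S'+j)>1$, where $j$ is its last item. Every step increased $g$, so $f(S'+j)>\gamma$. Both $S'$ and $\{j\}$ are feasible, and one of them has value at least $\gamma/2\ge f(O)/(8\ell+8)$. This proves Theorem~\ref{thm:bidder}, and with it Theorem~\ref{thm:xos}.

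\subsection{Bidders Are Necessary}

We now prove Theorem~\ref{thm:converse}. Let $v\in\calV$. Discard from $F$ the items that are not affordable on their own, and let $O\subseteq F$ be an affordable set maximizing $v$. The best single item of $F$ has value at least $v(O)/m$. So we may assume $v(O)>0$ and $\alpha\le m$. We may also assume that the market has $N\ge1$ buyers, as otherwise $F$ itself is affordable.

\paragraph{Bounding the values in the market.}
Take an optimum dual solution of the assignment LP, with a variable $z_b$ for each buyer and a variable $p_j\ge0$ for each item. Put $p_\bot=0$, and let $\sigma_{bj}=z_b+p_j-u_b(j)\in[0,\infty]$ be the slacks. Every assignment $\mu$ satisfies
\[
W(\emptyset)-\val(\mu)=\sum_b\sigma_{b,\mu(b)}+\sum_{j\text{ not used by }\mu}p_j .
\]
Replace each $u_b(j)$ by $\min\{p_j,2\}-\min\{\sigma_{bj},2\}$. In the new market the same identity holds, with every term on the right truncated at $2$. A sum of non-negative terms is at most $1$ if and only if the truncated sum is, so the affordable sets do not change. We may therefore assume that all values $u_b(j)$ lie in $[-2,2]$.

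\paragraph{The instance.}
Let $\delta=1/(mN)$. We use weights that sum to $1+1/m$, and normalize them before calling the algorithm. One agent has weight $1$ and valuation $v(\cdot\cap F)$. Each buyer $b$ becomes an additive agent of weight $\delta$. It values each $j\in\calG$ at $\exp(u_b(j)/\delta)$. It also has a new private item, worthless to everyone else, which it values at $\exp(u_b(\bot)/\delta)$. We round these values down to powers of $2$. They have polynomially many bits, and scaling them to integers does not affect the ratio.

Give $O$ to the first agent, and serve the others by an optimum assignment that avoids $O$. The weighted sum of logarithms is then at least $\ln v(O)+W(\emptyset)-2$.

Now run the $\alpha$-approximation, and let $S$ be the part of $F$ that the first agent receives. The best items of the other agents form an assignment that avoids $S$, where a private item stands for $\bot$. So the weighted sum of logarithms of the output is at most
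\[
\ln v(S)+W(S)+N\delta\ln(m+1)\le\ln v(S)+W(S)+1 .
\]
The algorithm loses at most $(1+1/m)\ln\alpha\le\ln\alpha+1$ in this sum. Hence
\[
v(S)\ge e^{C(S)}\cdot\frac{v(O)}{e^4\alpha}.
\]

\paragraph{Meeting the budget.}
Repeatedly remove from $S$ a minimal subset that is not affordable. By Lemma~\ref{lem:market}(b), this happens at most $C(S)$ times. Each removed subset is an affordable set plus one affordable item, and the remainder is affordable. So we have partitioned $S$ into at most $2C(S)+1\le2e^{C(S)}$ affordable sets. The best of them has value at least $v(O)/(2e^4\alpha)$, and the XOS oracle supplies $q$ for it. This is a $2e^4\alpha$-bidder. The last statement of Theorem~\ref{thm:converse} follows from Theorem~\ref{thm:main}.

\section{$(2+\epsilon)$-Approximation for Submodular Valuations: Proof of Theorem~\ref{thm:submodular}}\label{sec:submodular}

A submodular agent can replace lost items one at a time, so item prices can take the place of markets. Let $\epsilon\le1/4$ be rational, and apply the preprocessing of Section~\ref{sec:main}. Put $\delta=\epsilon/(nm)$ and
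\[
\varphi(x)=
\begin{cases}
x/2 & \text{if } 0\le x\le1,\\
\frac12+\ln\frac{1+x}2 & \text{if } x\ge1.
\end{cases}
\]
The function $\varphi$ is increasing and concave with $\varphi(0)=0$, so it is subadditive. For all $x\ge0$,
\begin{equation}\label{eq:phi}
\varphi(x)\le\frac x2
\qquad\text{and}\qquad
0\le\ln(1+x)-\varphi(x)\le\ln2-\frac12 .
\end{equation}

The algorithm keeps a price $p_j$ for each item, and a bundle $A_i$ and a target $\theta_i$ for each agent. Initially $p_j=0$, $A_i=\emptyset$ and $\theta_i=v_i(\calG)$. Agent $i$ is \emph{unsatisfied} if $v_i(A_i)<\theta_i$. While there is an unsatisfied agent $i$, we perform one of two steps.
\begin{enumerate}
\item If some $j\notin A_i$ has $w_i\,\varphi\big(v_i(j\mid A_i)/\theta_i\big)\ge p_j+\delta$, move $j$ to $A_i$ from its owner, if any, and raise $p_j$ by $\delta$.\footnote{It is enough to compute the left side from below with error at most $\delta$. This replaces $m\delta$ by $2m\delta$ in Lemma~\ref{lem:invariant}(b), and adds $\epsilon$ to the final loss.}
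\item Otherwise, lower $\theta_i$ to $\max\{\theta_i/(1+\epsilon),\,v_i(A_i)\}$.
\end{enumerate}
Prices only rise and targets only fall. Every item with a positive price has an owner.

\begin{lemma}\label{lem:invariant}
The following hold for every agent $i$ at all times.
\begin{enumerate}[label=(\alph*),nosep]
\item If $A_i\ne\emptyset$, let $j$ be its most recently acquired item, and put $z=v_i(A_i-j)/\theta_i$ and $x=v_i(j\mid A_i-j)/\theta_i$. Then $z\le1$ and $p(A_i)\le w_i\big(z/2+\varphi(x)\big)$.
\item For every $S\subseteq\calG$, we have $w_i\ln v_i(S)-p(S)\le w_i\big(\ln\theta_i+\ln2-\frac12+\epsilon\big)+m\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound $z\le1$ holds after either step of agent $i$, and losing an item preserves it.

Order $A_i$ by time of acquisition, and let $d_e$ be the marginal value of $e\in A_i$ with respect to the items before it. The price of $e$ has not changed since $i$ acquired it. During this time $\theta_i$ has not increased, and $d_e$ has not decreased, by submodularity. So $p_e\le w_i\varphi(d_e/\theta_i)$. Sum this over $A_i$, using the first bound in \eqref{eq:phi} for every item except $j$.

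(b) This holds initially, as $\ln2>1/2$, and raising prices preserves it. Suppose that the target is lowered from $\theta'$ to $\theta_i$. Let $x=\sum_{j\in S\setminus A_i}v_i(j\mid A_i)/\theta'$. Since $v_i(A_i)<\theta'$, monotonicity and submodularity give $v_i(S)\le\theta'(1+x)$. Since step 1 was not possible and $\varphi$ is subadditive, $p(S)\ge w_i\varphi(x)-m\delta$. The claim follows from \eqref{eq:phi} and $\ln\theta'\le\ln\theta_i+\epsilon$.
\end{proof}

We sum part (b) over the agents with $S=O_i$. As $\sum_i p(O_i)\le p(\calG)=\sum_i p(A_i)$, at all times
\begin{equation}\label{eq:dual}
\opt\le\sum_{i\in\calA}\big(w_i\ln\theta_i+p(A_i)\big)+\ln2-\frac12+2\epsilon .
\end{equation}

\paragraph{Running time.}
By Lemma~\ref{lem:invariant}(a) and \eqref{eq:phi}, the term of agent $i$ in \eqref{eq:dual} is at most $w_i\big(\frac12+\ln(\theta_i+v_i(\calG))\big)\le w_i(B+2)$. If $i$ is unsatisfied, then also $p(A_i)\le w_i/2$. Since $\opt\ge0$, inequality \eqref{eq:dual} gives
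\[
w_i\ln\theta_i\ge-(B+3)\qquad\text{for every unsatisfied agent } i.
\]
Therefore a price set in step 1 is at most $w_i\ln(1+2^B/\theta_i)=O(B)$, and step 1 is performed $O(mB/\delta)$ times.

Step 2 either divides $\theta_i$ by $1+\epsilon$ or makes $i$ satisfied. The first outcome occurs $O(B/(\epsilon w_i))$ times for agent $i$, which is polynomial by \eqref{eq:wmin}. After the second outcome, $i$ stays satisfied until it loses an item in step 1. So the total number of steps is polynomial.

\paragraph{Approximation ratio.}
At the end, fix an agent $i$ and take $z$ and $x$ from Lemma~\ref{lem:invariant}(a). We have $z\le1\le z+x$, and we claim that
\[
\frac z2+\varphi(x)\le\ln(z+x)+\frac12 .
\]
If $x\le1$, then $s=z+x$ lies in $[1,2]$, where $s/2\le\ln s+1/2$. If $x\ge1$, then $(z+x)/(1+x)\ge(1+z)/2$, and so
\[
\ln(z+x)+\frac12-\varphi(x)=\ln\frac{2(z+x)}{1+x}\ge\ln(1+z)\ge\frac z2 .
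\]
This proves the claim. Since $v_i(A_i)=\theta_i(z+x)$, it follows that $w_i\ln\theta_i+p(A_i)\le w_i\big(\ln v_i(A_i)+\frac12\big)$. Substituting in \eqref{eq:dual}, we obtain
\[
\opt\le\sum_{i\in\calA}w_i\ln v_i(A_i)+\ln2+2\epsilon .
\]
Including the preprocessing, the ratio is $2e^{O(\epsilon)}$. Rescaling $\epsilon$ proves Theorem~\ref{thm:submodular}.

\end{document}
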